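# Per-record Differential Privacy When Budgets Depend on Other Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-record differential privacy (PrDP) derives each record's privacy budget from its value. Chen, Sun, Xu and Dong showed that any DP mechanism can be made PrDP, with error governed by the smallest budget present in the data rather than by the global minimum $\check\varepsilon$. In relational data, however, a value such as an account's turnover or a node's degree depends on other records. We ask whether their guarantee survives this dependence, and show that it does not. By an argument we call *budget laundering*, records absent from the data force stronger protection on those present. Under pure privacy, no general framework can then use a budget above $10\check\varepsilon$.

We next identify the quantity that replaces the smallest budget present. For *arbitrary* dataset-dependent budgets, we give a black-box reduction to standard DP that uses an additive $\delta$. For values aggregated from links, under a mild regularity condition, its working budget is optimal up to a constant factor. We also give a pure counting mechanism and a matching lower bound. For example, with node budgets $1/\sqrt{\text{degree}}$ and degree bound $U$, the optimal counting error at maximum degree $\Delta$ is $\tilde\Theta(\sqrt\Delta+U^{1/4})$.

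## 1 Introduction

Differential privacy (DP) limits the influence of every record by a single budget $\varepsilon$. A bank may prefer to protect its large accounts more strongly, giving an account of value $v$ the budget $f(v)$ for a decreasing function $f$. This is per-record DP (PrDP). The naive solution uses the global minimum $\check\varepsilon=f(U)$, where $U$ is a conservative bound on values. Chen et al. [1] do much better. After deleting a few records, they run any DP mechanism at a constant fraction of $\varepsilon_{\min}(D)=f(\mathrm{Max}(D))$, the smallest budget in the actual dataset $D$.

Their model treats a value as a fixed attribute. Often it is an aggregate. An account's turnover is the sum of its transfers with other accounts, and a user's prominence is their degree in a graph. Under the usual foreign-key convention [22], deleting an account deletes its transfers, and so changes the budgets of its counterparties. This creates two difficulties.

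**Challenge 1 (Privacy).** One highly protected record can move any number of other records across a budget threshold. Deleting that record therefore does not remove its influence.

**Challenge 2 (Utility).** Privacy is also required on datasets near $D$, where the records of $D$ have smaller budgets. Those requirements may restrict what can be released about $D$ itself.

**Problem Statement.** When budgets depend on other records, can the error still be governed by $\varepsilon_{\min}(D)$? If not, what takes its place?

### 1.1 Our Results

Suppose that values are sums of links, each of weight at most $W$. The quantity that replaces $\varepsilon_{\min}(D)$ is the *effective budget*

$$\varepsilon_t(D)=f\big(\mathrm{Max}(D)+Wt/\check\varepsilon\big).$$

The global minimum reappears inside the argument of $f$. The radius $t$ is logarithmic in the inverse failure rate, the number of possible answers, or $1/\delta$, depending on the task. Table 1 evaluates it for the three kinds of budget function studied in [1].

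| Budget $f(v)$ | Naive | Fixed values [1] | Linked values (upper and lower bound) |
|---|---|---|---|
| $\alpha/v$ | $U$ | $\Delta$ | $U$ |
| $\alpha/\sqrt v$ | $\sqrt U$ | $\sqrt\Delta$ | $\sqrt\Delta+U^{1/4}$ |
| $\alpha/\ln^4(e+v)$ | $\ln^4U$ | $\ln^4\Delta$ | $\ln^4\Delta+(\ln\ln U)^4$ |

*Table 1. Counting error for $W=1$, $2\le\Delta=\mathrm{Max}(D)\le U$, and constant $\alpha$ and failure rate. Factors polynomial in $\log\log(1/\check\varepsilon)$ are omitted.*

We make three contributions.

- **Lower bounds (Section 4).** Pure counting with failure rate $\beta$ needs error $\frac12\lfloor t/\varepsilon_t(D)\rfloor$, where $t=\frac1{10}\ln(1/\beta)$. For every nonincreasing $f$, no pure general framework improves on the naive budget by more than a factor of 10.
- **Basic counting (Section 5).** Under a regularity condition that all of Table 1 satisfies, a pure mechanism matches the counting lower bound. Adapting to $D$ adds only a doubly logarithmic term to $t$.
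- **A general framework (Section 6).** With an additive $\delta$, every DP mechanism can be adapted to every dataset-dependent budget function. For linked values and small $\delta$, the working budget is $\Omega(\varepsilon_{O(\log(1/\delta))}(D))$, which is optimal under the same condition. For fixed values the framework is pure and recovers the central-model framework of [1] up to constants.

## 2 Related Work

Non-uniform budgets were studied in [3, 4, 5], and their correlation with the data in [6]. The closest general reductions are [1] and its extension to simultaneous user and record budgets [7]. In these works, each protected unit has a budget that no other unit can change.

The privacy definition we use is the *tailored DP* of Lui and Pass [2]. They concentrate on budgets determined by how many records resemble a given one, with histograms as the main application. Fitzsimons [8] studies count-dependent budgets for histograms, and Torkamani et al. [9] study binary outputs with a separate budget for each neighboring pair. We know of no earlier reduction for arbitrary tailored budgets, and no earlier error bounds for degree-dependent node budgets.

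That privacy constraints add along paths is standard [10]. Gu et al. [11] note a collapse of this kind for a local privacy notion. Our lower bounds combine a new path with the usual two-point and packing arguments [12].

Our algorithms borrow several ideas. From node DP we take randomized degree cutoffs and counting the nodes near a cutoff [13], soft degree weights [14], and privately checking that a projection is stable [15, 16]; see also [17]. There a hub has the same budget as everyone else, whereas here its budget can be far below the working budget. We also use ideas from smooth sensitivity [18], propose-test-release [19], the sparse vector technique [20], and the shifted inverse mechanism [21].

## 3 Preliminary

### 3.1 Notation

A dataset is a finite set of records, possibly with attributes and with links between them. Deleting a record also deletes its links. We write $D\sim_hD'$ if one of the two datasets is obtained from the other by deleting $h$. Standard $\varepsilon$-DP refers to this neighboring relation.

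Let $\mathcal M(\cdot,\varepsilon)$ be a family of $\varepsilon$-DP mechanisms for a real-valued query $Q$. We write $\mathrm{Err}_{\mathcal M}(D,\varepsilon,\beta)$ for the least $\xi$ such that, for every $\varepsilon'\ge\varepsilon$, the error of $\mathcal M(D,\varepsilon')$ is at most $\xi$ with probability at least $1-\beta$.

### 3.2 Dataset-Dependent Budgets

A budget function assigns $\mathcal E(r,D)\in[\check\varepsilon,\hat\varepsilon]$ to each $r\in D$, where $0<\check\varepsilon\le\hat\varepsilon\le1$. The *cost* of a pair $D\sim_hD'$ is the budget of $h$ in the dataset that contains it. The cost of a path of neighboring datasets is the sum of the costs of its steps.

**Definition 3.1** (after [2]). A mechanism $\mathcal A$ is $(\mathcal E,\delta)$-PrDP if, for all neighbors $D,D'$ of cost $\eta$ and all events $O$,

$$\Pr[\mathcal A(D)\in O]\le e^\eta\Pr[\mathcal A(D')\in O]+\delta.$$

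It is *pure* if $\delta=0$.

The model of [1] is the pure case with $\mathcal E(r,D)=\mathcal E(r)$.

**Lemma 3.2 (Group Privacy).** If $\mathcal A$ is $(\mathcal E,\delta)$-PrDP and a path of cost $\rho$ joins $D$ to $D'$, then

$$\Pr[\mathcal A(D)\in O]\le e^\rho\big(\Pr[\mathcal A(D')\in O]+\delta/\check\varepsilon\big).$$

*Proof.* Every step has $e^\eta\ge1+\check\varepsilon$. Hence $p\le e^\eta p'+\delta$ implies $p+\delta/\check\varepsilon\le e^\eta(p'+\delta/\check\varepsilon)$. Apply this along the path. ∎

Our main example is the **linked model**. Each pair of records has a link weight in $\{0,\dots,W\}$, and the value $v(r,D)$ is the total weight at $r$. The budget is $\mathcal E(r,D)=f(v(r,D))$, where $f:[0,\infty)\to[\check\varepsilon,\hat\varepsilon]$ is nonincreasing and equals $\check\varepsilon$ from $U$ onward. We take $U$ to be a positive multiple of $W$ and write $\mathrm{Max}(D)$ for the largest value. For $W=1$, this is node privacy with degree-dependent budgets.

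### 3.3 Budget Envelopes

Our algorithms need a bound on how far a record's budget can fall at a given cost.

**Definition 3.3 (Budget Envelope).** An envelope is a family $\mathcal E_t(r,D)\in[\check\varepsilon,\mathcal E(r,D)]$, nonincreasing in $t\ge0$, such that for all $D\sim_hD'$ of cost $\eta$ and all their records $r\ne h$,

$$\mathcal E_{t+\eta}(r,D')\le\mathcal E_t(r,D).\tag{1}$$

The *effective budget* is $\varepsilon_t(D)=\min_{r\in D}\mathcal E_t(r,D)$, with $\varepsilon_t(\emptyset)=\hat\varepsilon$. The envelope is *tame* if $\mathcal E_{ct}\ge c^{-4}\mathcal E_t$ for all $c\ge1$ and $t\ge0$.

Since the neighboring relation is symmetric, (1) also holds with $D$ and $D'$ exchanged.

Every budget function has a *canonical envelope*. It is the infimum of $\mathcal E(r,D'')$ over all $D''$ reachable from $D$ at cost at most $t$ without deleting $r$. Property (1) follows by prepending a step to a path. For fixed values it is simply $\mathcal E_t=\mathcal E$.

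In the linked model we use

$$\mathcal E_t(r,D)=f\big(v(r,D)+Wt/\check\varepsilon\big).$$

This satisfies (1), because one step changes $v(r,\cdot)$ by at most $W\le W\eta/\check\varepsilon$. It is tame whenever $f(cx)\ge c^{-4}f(x)$ for all $c\ge1$. The functions in Table 1, clipped to $[\check\varepsilon,\hat\varepsilon]$, all have this property.

## 4 Straw-man Framework and Its Limits

### 4.1 Thresholding the Current Budgets

A direct adaptation of [1] picks a threshold $\tau$, deletes the records with $\mathcal E(r,D)<\tau$, and runs a DP mechanism on the rest. This is not private. If all records sit just above the threshold, one hub linked to all of them causes every record to be deleted. Yet the hub may be entitled to a budget of $\check\varepsilon$.

We now show that no repair can restore the dependence on $\varepsilon_{\min}(D)$. This section concerns the linked model throughout.

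### 4.2 Budget Laundering

Hubs have small budgets, so they are cheap to insert. Once they are present, their neighbors become cheap to delete. The hubs can then be removed again.

**Lemma 4.1 (Laundering).** Let $t>0$ and $S\subseteq D$, with $|D\setminus S|\ge U/W$. For $r\in S$, let $v^-(r)$ be the total weight of its links to $D\setminus S$. If

$$\sum_{r\in S}f\big(v^-(r)+Wt/\check\varepsilon\big)\le t,$$

then a path of cost at most $5t$ joins $D$ to $D\setminus S$.

*Proof.* Assume $S\neq\emptyset$, and note that the hypothesis gives $|S|\le t/\check\varepsilon$. Put $u=U/W$ and $k=\min\{\lceil t/\check\varepsilon\rceil,u\}$. Fix $u$ *anchors* in $D\setminus S$, and split $S$ into $g=\lceil|S|/u\rceil$ groups of size at most $u$. For each group in turn:

1. Insert $k$ hubs, each linked with weight $W$ to every anchor and every member of the group.
2. Delete the members of the group.
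3. Delete the hubs.

The path ends at $D\setminus S$.

Each $r\in S$ is deleted at cost at most $f(v^-(r)+kW)$. Either $k\ge t/\check\varepsilon$, or $kW=U$ and this cost is $\check\varepsilon$. In both cases it is at most $f(v^-(r)+Wt/\check\varepsilon)$. These deletions therefore cost at most $t$ in total.

A hub always has value at least $U$, so each hub step costs $\check\varepsilon$. There are $2gk$ such steps, and

$$gk\le\Big(\frac{|S|-1}u+1\Big)k\le|S|-1+k\le\frac{2t}{\check\varepsilon}.$$

They cost at most $4t$ in total. ∎

Since $v^-\ge0$, the lemma applies to *any* $\lfloor t/f(Wt/\check\varepsilon)\rfloor$ records of *any* sufficiently large dataset. If $\mathrm{Max}(D)\le U$, no value on the path exceeds $2U$. The bounds below thus hold even when values are capped at $2U$.

We use one family of instances. Fix $t>0$ and a multiple $\Delta\le U$ of $W$, and put

$$m=\big\lfloor t/f(\Delta+Wt/\check\varepsilon)\big\rfloor.$$

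The *star instance* $D$ consists of $U/W$ isolated records and $m+1$ disjoint stars, each with $\Delta/W$ links of weight $W$. Let $S$ consist of $m$ of the centers. Then Lemma 4.1 applies, and $\mathrm{Max}(D)=\mathrm{Max}(D\setminus S)=\Delta$.

**Theorem 4.2.** Let $\beta>0$, $\gamma=\beta+\delta/\check\varepsilon\le1/3$ and $t=\frac1{10}\ln(1/\gamma)$. Let $\mathcal A$ be $(\mathcal E,\delta)$-PrDP, let $Q$ be any real-valued query, and let $D,S$ satisfy the hypotheses of Lemma 4.1. On one of $D$ and $D\setminus S$, with probability greater than $\beta$, the error of $\mathcal A$ is at least $\frac12|Q(D)-Q(D\setminus S)|$.

In particular, for every multiple $\Delta\le U$ of $W$, there is a dataset $D$ with $\mathrm{Max}(D)=\Delta$ on which the error in counting records is at least $\frac12\lfloor t/\varepsilon_t(D)\rfloor$ with probability greater than $\beta$.

*Proof.* Suppose the first claim fails. Let $O$ be the open interval around $Q(D)$ of radius $\frac12|Q(D)-Q(D\setminus S)|$. It has probability at least $1-\beta\ge2/3$ on $D$, and at most $\beta$ on $D\setminus S$. Lemmas 3.2 and 4.1 give

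$$2/3\le e^{5t}\gamma=\sqrt\gamma<2/3,$$

a contradiction. For counting, take the star instance. ∎

**Example.** Take $f(v)=10^4/v$ and $U=10^{12}$, as in the experiments of [1], and allow links of weight up to $10^6$. With $\beta=1/3$ and $\delta=0$, we get $\varepsilon_t(D)=\check\varepsilon$. The naive counting mechanism is then optimal up to a constant factor, even among datasets with no transfers at all.

### 4.3 Limits on General Frameworks

A *framework* turns each query $Q$ and DP family $\mathcal M$ into an $(\mathcal E,\delta)$-PrDP mechanism. It need not be efficient or black-box. Call it *$(\kappa,\varepsilon)$-accurate at $\Delta$* if, for all $Q$ and $\mathcal M$ and all $D$ with $\mathrm{Max}(D)=\Delta$, with probability at least $2/3$ its error is at most

$$\max_{\bar D\subseteq D,\ |D\setminus\bar D|\le\kappa}\Big(|Q(D)-Q(\bar D)|+\mathrm{Err}_{\mathcal M}(\bar D,\varepsilon,1/6)\Big).$$

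For fixed values, [1] gives a guarantee of this form with $\varepsilon=\Omega(f(\Delta))$ and $\kappa=\tilde O(1/f(\Delta))$.

**Theorem 4.3.** Suppose a framework is $(\kappa,\varepsilon)$-accurate at a multiple $\Delta\le U$ of $W$, with $\kappa$ finite.

1. If $\delta=0$, then $\varepsilon\le10\check\varepsilon$.
2. Suppose $\delta>0$ and $t=\frac1{10}\ln\frac{\check\varepsilon}{2\delta}\ge1$, and put $\varepsilon^*=f(\Delta+Wt/\check\varepsilon)$. If $\kappa\le t/(4\varepsilon^*)$, then $\varepsilon\le56\varepsilon^*$.

*Proof.* Give each record a label in $\{0,\dots,N\}$, and let $Q$ be the most frequent nonzero label, with ties broken arbitrarily. Let $\mathcal M(D,\varepsilon)$ output $y\in\{1,\dots,N\}$ with probability proportional to $e^{\varepsilon n_y}$, where $n_y$ is the frequency of $y$. Inserting a record multiplies each weight, and their sum, by factors in $[1,e^\varepsilon]$. So $\mathcal M$ is $\varepsilon$-DP.

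Take any $t$ and $N$ with $1/N+\delta/\check\varepsilon\le e^{-10t}\le1/3$. In the star instance, give $S$ the label $y$ and all other records the label 0, and call the result $D_y$. The dataset $D_0=D_y\setminus S$ does not depend on $y$. Some $y\in\{1,\dots,N\}$ is output by the framework on $D_0$ with probability at most $1/N$. By Lemmas 3.2 and 4.1, it is output on $D_y$ with probability at most $e^{5t}e^{-10t}<2/3$.

Suppose that $m-\kappa\ge\ln(6N)/\varepsilon$. After at most $\kappa$ deletions from $D_y$, the answer is still $y$. With any budget at least $\varepsilon$, $\mathcal M$ misses it with probability at most $Ne^{-\varepsilon(m-\kappa)}\le1/6$. The promised error on $D_y$ is then zero, a contradiction. Hence

$$\kappa+\frac{\ln(6N)}\varepsilon>m.\tag{2}$$

For part 1, take $t=\frac1{10}\ln N$. For large $N$ we have $m=\lfloor t/\check\varepsilon\rfloor$. Divide (2) by $\ln N$ and let $N\to\infty$.

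For part 2, take $N=\lceil\check\varepsilon/\delta\rceil\le4e^{10t}$. Then $\ln(6N)\le14t$, and $m\ge t/(2\varepsilon^*)$ because $t/\varepsilon^*\ge1$. So (2) gives $14t/\varepsilon>t/(4\varepsilon^*)$. ∎

Two routes remain open: pure mechanisms for particular queries, and a general framework with $\delta>0$. We take them in turn.

## 5 A First Protocol: Basic Counting

From here on, the budget function and its envelope are arbitrary unless stated otherwise. Fix $\beta\in(0,1/3]$. As in [1], we use dyadic budget levels. Set

$$L=1+\lfloor\log_2(\hat\varepsilon/\check\varepsilon)\rfloor,\qquad\tau_i=2^i\check\varepsilon\quad(0\le i<L),\qquad\lambda=32\ln(2L/\beta).$$

### 5.1 Envelope-Based Threshold Selection

The number of records below a threshold now has unbounded sensitivity, so we need a different statistic. Fix $T\ge\lambda$. For $a\in[0,T]$, define

$$w_i(a,D)=\sum_{r\in D:\ \mathcal E_{3T-a}(r,D)<\tau_i}\mathcal E_a(r,D),$$

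$$s_i(D)=\inf\big(\{a\in[0,T]:w_i(a,D)\le a\}\cup\{T\}\big).$$

The two radii in $w_i$ move in opposite directions. Increasing $a$ shrinks both the set of records counted and their weights, which lets a small change in $a$ absorb a change in every budget at once. Since $w_i$ is nonincreasing in $a$,

$$s_i(D)<a\le T\quad\Longrightarrow\quad w_i(a,D)\le a.\tag{3}$$

**Lemma 5.1.** If $D\sim_hD'$ has cost $\eta$, then $|s_i(D)-s_i(D')|\le\eta$.

*Proof.* Suppose $w_i(a,D)\le a$ and $a+\eta\le T$. For $r\ne h$, property (1) gives

$$\mathcal E_{3T-a}(r,D)\le\mathcal E_{3T-a-\eta}(r,D'),\qquad\mathcal E_{a+\eta}(r,D')\le\mathcal E_a(r,D).$$

So each $r\neq h$ counted in $w_i(a+\eta,D')$ is also counted in $w_i(a,D)$, with at least the same weight. The record $h$ adds at most $\eta$. Thus $w_i(a+\eta,D')\le a+\eta$.

Together with $s_i(D')\le T$, this gives $s_i(D')\le s_i(D)+\eta$. The other direction is symmetric. ∎

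> **Algorithm 1: Threshold Selection** (input $D$, $T$)
>
> 1. Draw $\nu\sim\mathrm{Lap}(4)$ and $\nu_1,\dots,\nu_{L-1}\sim\mathrm{Lap}(8)$ independently.
> 2. Return the largest $\ell\ge1$ with $s_\ell(D)+\nu_\ell\le\lambda/2+\nu$. If there is none, return $\ell=0$.

**Lemma 5.2.** Algorithm 1 has the following properties.

1. On neighbors of cost $\eta$, each output probability changes by a factor of at most $e^{\eta/2}$.
2. For $x>0$, we have $\Pr[s_\ell(D)\ge\lambda/2+2x]\le Le^{-x/8}$.
3. With probability at least $1-\beta/2$, we have $\tau_\ell\ge\varepsilon_{3T}(D)/2$, and the set $B=\{r:\mathcal E_{2T}(r,D)<\tau_\ell\}$ has size at most $\lambda/\varepsilon_\lambda(D)$.

*Proof.* Part 1 is the sparse vector argument [20]. Take noise that produces $\ell$ on $D$. Lower $\nu$ by $\eta$ and, if $\ell\ge1$, lower $\nu_\ell$ by $2\eta$. By Lemma 5.1, the new noise produces $\ell$ on $D'$. This translation changes the density by a factor of at most $e^{\eta/4+2\eta/8}$.

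For part 2, all $L$ noise variables have magnitude below $x$, except with probability at most $Le^{-x/8}$. In that event every level that passes has score below $\lambda/2+2x$. The default level has $s_0=0$.

For part 3, consider the same event with $x=\lambda/4$, which fails with probability at most $\beta/2$. Every level with $\tau_i\le\varepsilon_{3T}(D)$ has $s_i(D)=0$, so it passes or is the default. This gives $\tau_\ell\ge\varepsilon_{3T}(D)/2$.

Also $s_\ell(D)<\lambda$, so $w_\ell(\lambda,D)\le\lambda$ by (3). Since $3T-\lambda\ge2T$, each record of $B$ is counted in this sum, with weight at least $\varepsilon_\lambda(D)$. ∎

### 5.2 Releasing the Count

We cannot simply add Laplace noise of scale $1/\tau_\ell$. Laundering makes large groups of records disproportionately cheap, so the noise needs heavier tails. We derive these tails from the envelope.

For real $y\ge0$, define the deletion score, in the style of [21],

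$$\mathrm{len}(y,D)=\inf\Big\{t\ge0:\ \exists S\subseteq D,\ \ |D|-|S|\le y,\ \ \sum_{r\in S}\mathcal E_t(r,D)\le t\Big\}.$$

It is at most $|D|$, is nonincreasing in $y$, and vanishes for $y\ge|D|$. Put

$$I_D(y)=\int_0^ye^{-\mathrm{len}(z,D)/6}\,dz.$$

> **Algorithm 2: Count**
>
> 1. Obtain $\ell$ from Algorithm 1 with $T=\lambda$, and set $z_0=\beta/\tau_\ell$.
> 2. Return $Y\ge0$ drawn with $\Pr[Y\le y]=I_D(y)/(z_0+I_D(y))$.

**Theorem 5.3.** Algorithm 2 is $(\mathcal E,0)$-PrDP. If the envelope is tame, then with probability at least $1-\beta$,

$$\big|Y-|D|\big|\le\frac{5\lambda}{\varepsilon_{3\lambda}(D)}.$$

*Proof. Privacy.* Let $D\sim_hD'$ have cost $\eta$, and let $(t,S)$ be feasible for $\mathrm{len}(y,D)$. Put $S'=S\cup\{h\}$ if $h\in D'$, and $S'=S\setminus\{h\}$ otherwise. By (1), the pair $(t+\eta,S')$ is feasible for $\mathrm{len}(y,D')$. By symmetry, $\mathrm{len}$ changes by at most $\eta$. Hence $I_D(y)$ changes by a factor of at most $e^{\eta/6}$.

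Given $\ell$, the density of $Y$ is

$$\frac{z_0\,e^{-\mathrm{len}(y,D)/6}}{(z_0+I_D(y))^2},$$

which changes by a factor of at most $e^{3\eta/6}$. Lemma 5.2(1) accounts for the other half of the budget.

*Utility.* Condition on an $\ell$ that satisfies Lemma 5.2(3), and write $n=|D|$ and $\tau=\tau_\ell$. Since $I_D(n+4/\tau)\ge4/\tau$, we have $\Pr[Y>n+4/\tau]\le\beta/4$.

For the lower tail, let $j\ge1$ be an integer. By tameness, $\mathcal E_{2j\lambda}(r,D)\ge\tau/j^4$ for every $r\notin B$. A feasible pair $(t,S)$ with $t\le2j\lambda$ therefore has $|S\setminus B|\le2\lambda j^5/\tau$. It follows that

$$\mathrm{len}(y,D)\ge2j\lambda\qquad\text{for }0\le y<y_j:=n-|B|-2\lambda j^5/\tau.$$

If $y_1\le0$, then $Y\ge y_1$ always. Otherwise, using $(j+1)^5\le32^j$ and $\lambda\ge32\ln6>57$,

$$I_D(y_1)\le\sum_{j\ge1}\frac{2\lambda(j+1)^5}\tau e^{-j\lambda/3}\le\frac{128\lambda e^{-\lambda/3}}\tau\le\frac{e^{-\lambda/16}}\tau\le\frac{\beta^2}{4\tau}.$$

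Hence $\Pr[Y<y_1]\le I_D(y_1)/z_0\le\beta/4$.

The three failure probabilities add up to at most $\beta$. Outside these events, the error is at most $|B|+2\lambda/\tau\le5\lambda/\varepsilon_{3\lambda}(D)$. ∎

When $\beta\le1/L$, we have $\lambda=\Theta(\log(1/\beta))$. In the tame linked model, Theorems 4.2 and 5.3 then agree up to a constant factor and rounding, at every multiple $\Delta\le U$ of $W$. For constant $\beta$ they agree up to a factor polynomial in $\log L$, which gives Table 1.

## 6 A General Framework for Dataset-Dependent Budgets

To run an arbitrary mechanism, we must limit how much one record changes the set of retained records. A record with budget $\eta\ll\tau_\ell$ may change only about $\eta/\tau_\ell$ of them in expectation, which is far less than one.

We give each record its own random radius, so that each retention probability moves by at most $\eta/T$. The score $s_\ell$ certifies that at most $T/\tau_\ell$ of these probabilities move at all.

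> **Algorithm 3: General Framework** (input $D$, DP family $\mathcal M$, $\delta\in(0,1)$)
>
> 1. Set $T=\lambda+16\ln(L/\delta)$ and obtain $\ell$ from Algorithm 1.
> 2. For each $r\in D$, draw $t_r$ independently and uniformly from $[T,2T]$.
> 3. Let $\bar D=\{r\in D:\mathcal E_{t_r}(r,D)\ge\tau_\ell\}$.
> 4. Return $\widetilde Q=\mathcal M(\bar D,\tau_\ell/5)$.

**Theorem 6.1.** For every budget function, envelope and DP family $\mathcal M$, Algorithm 3 is $(\mathcal E,\delta)$-PrDP. With probability at least $1-\beta/2$, it deletes at most $\lambda/\varepsilon_\lambda(D)$ records and runs $\mathcal M$ with budget at least $\varepsilon_{3T}(D)/10$. Consequently, with probability at least $1-\beta$, the deletion bound holds and

$$|\widetilde Q-Q(D)|\le|Q(D)-Q(\bar D)|+\mathrm{Err}_{\mathcal M}\big(\bar D,\ \varepsilon_{3T}(D)/10,\ \beta/2\big).$$

*Proof.* Only records of $B$ can be deleted, so the utility claims follow from Lemma 5.2(3).

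For privacy, fix $D\sim_hD'$ of cost $\eta\le1$ and an event $O$. Call level $i$ *safe* if $s_i(D)<T-1$. Apply Lemma 5.2(2) with $x=8\ln(L/\delta)$. Since $\lambda/2+2x\le T-1$, the level chosen on $D$ is unsafe with probability at most $\delta$.

Fix a safe level $i$ and write $\tau=\tau_i$. Let $p_r$ and $p'_r$ be the probabilities that $r$ is retained on $D$ and on $D'$. In the dataset that lacks $h$, its probability is 0.

*Step 1: the retention probabilities are close.* Let $r\ne h$. By (1), if $r$ is retained at radius $t+\eta$ on one dataset, it is retained at radius $t$ on the other. Hence $|p_r-p'_r|\le\eta/T$. Property (1) and $\eta\le1$ also show the following.

- If $\mathcal E_{2T+1}(r,D)\ge\tau$, then $p_r=p'_r=1$.
- If $\mathcal E_{T-1}(r,D)<\tau$, then $p_r=p'_r=0$.

Every other $r\neq h$ contributes at least $\tau$ to $w_i(T-1,D)$. This sum is below $T$ by (3), so there are at most $T/\tau$ such records.

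Finally, $h$ can be retained only if $\eta\ge\tau$, so $|p_h-p'_h|\le\eta/\tau$. In total,

$$\|p-p'\|_1\le\frac T\tau\cdot\frac\eta T+\frac\eta\tau=\frac{2\eta}\tau.\tag{4}$$

*Step 2: the outputs are close.* Let $P(q)$ be the probability that $\mathcal M(\cdot,\tau/5)$ lands in $O$ when each record $r$ of the larger dataset is retained independently with probability $q_r$. As a function of one coordinate,

$$P=(1-q_r)P_0+q_rP_1,$$

where $P_0$ and $P_1$ are within a factor $e^{\tau/5}$ of each other because $\mathcal M$ is DP. Thus $|P_1-P_0|\le(e^{\tau/5}-1)\min(P_0,P_1)$. Moving $q_r$ by $\theta$ therefore multiplies $P$ by at most

$$1+|\theta|(e^{\tau/5}-1)\le e^{|\theta|\tau/4},$$

where we used $\tau\le1$. Changing one coordinate at a time and applying (4) gives $P(p)\le e^{\eta/2}P(p')$.

*Step 3: combining the levels.* Multiply this inequality by the one in Lemma 5.2(1), and sum over the safe levels. Adding $\delta$ for the unsafe levels gives Definition 3.1. ∎

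The number of deletions does not depend on $\delta$. For fixed values, only the coordinate $h$ differs in Step 1. Then (4) holds at every level and the algorithm is pure, as in [1].

The proof also accepts $(\varepsilon,\delta_0)$-DP base mechanisms, such as those of [16]. Applying Step 2 to $P+\delta_0/(e^{\tau/5}-1)$ adds at most $5\delta_0/\check\varepsilon$ to $\delta$.

**Optimality.** Consider the tame linked model with $\beta=1/3$. Let $\delta\le\check\varepsilon^2$ be small enough that $t=\frac1{10}\ln\frac{\check\varepsilon}{2\delta}\ge4\lambda$. Then $T=O(t)$, so Algorithm 3 works at budget $\Omega(\varepsilon_t(D))$. It deletes at most $\lambda/\varepsilon_\lambda(D)\le t/(4\varepsilon_t(D))$ records. By Theorem 4.3(2), no framework within this deletion allowance can work at a budget above $56\varepsilon_t(D)$.

Theorem 4.3(1) relies on queries with arbitrarily many possible answers. When the number of answers is fixed, the standard device of mixing with a uniform answer restores purity.

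**Corollary 6.2.** Suppose that $\mathcal M$ takes values in a fixed set of size $N$. Run Algorithm 3 with $\delta=\check\varepsilon\beta/N$, and with probability $\beta$ replace its output by a uniform element of that set. The result is $(\mathcal E,0)$-PrDP. The guarantees of Theorem 6.1 hold with $T=O(\log(N/(\beta\check\varepsilon)))$ and an additional failure probability of $\beta$.

*Proof.* Let $p$ and $p'$ be the probabilities of one output of Algorithm 3 on neighbors of cost $\eta$. Then

$$(1-\beta)p+\frac\beta N\le(1-\beta)e^\eta p'+(1+\check\varepsilon)\frac\beta N\le e^\eta\Big((1-\beta)p'+\frac\beta N\Big).\qquad∎$$

We close with three applications.

**Mode estimation.** Consider the tame linked model with $N\ge\max\{3,1/\check\varepsilon\}$ labels. Apply Corollary 6.2 to the mechanism in the proof of Theorem 4.3. It finds the mode under pure privacy whenever the mode leads by a large enough constant times $\ln N/\varepsilon_{\ln N}(D)$. The same proof shows that this order is necessary.

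For $f(v)=1/\sqrt v$ on graphs of constant degree, with $\ln N\le\sqrt U$, the required lead is therefore $\Theta(U^{1/4}\ln^{3/2}N)$. Under standard DP it is linear in $\ln N$.

**Degree-dependent edge privacy.** Not every dependence permits laundering. Let the records be the edges of a graph $G$ of maximum degree $\Delta$, and give the edge $xy$ the budget $f(\max\{\deg x,\deg y\})$. A step that raises the maximum degree to $j$ costs $f(j)$, so reaching $2\Delta$ costs at least $\Delta f(2\Delta)$.

If $\Delta f(2\Delta)>3T$, the canonical envelope thus has $\varepsilon_{3T}(G)\ge f(2\Delta)$. Any edge-DP mechanism can then run at budget at least $f(2\Delta)/10$.

**Protecting outliers.** In the spirit of [2], give a record the budget $g(c)$, where $c$ is the number of records of its type and $g$ is nondecreasing. Suppose that every type present has at least $2k$ records. Reducing any of these types to $k$ records costs at least $kg(k)$.

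If $kg(k)>3T$, the canonical envelope has $\varepsilon_{3T}(D)\ge g(k)$. Any DP mechanism can then run at budget at least $g(k)/10$.

## 7 Conclusion and Future Work

When budgets depend on other records, the smallest budget present no longer determines the achievable error. For values aggregated from links, its role passes to $f(\mathrm{Max}(D)+Wt/\check\varepsilon)$. Under tameness, counting attains this quantity with pure privacy, and a general framework attains it with an additive $\delta$ that cannot be removed. A curator who lowers the budget of hypothetical hubs may thus lose accuracy on data that contains none.

Our upper bounds cover arbitrary dataset-dependent budgets, but our lower bounds concern the linked model, on datasets with at least $U/W$ records. Matching bounds for every budget function remain open, as does efficient evaluation of the canonical envelope in general. We have not optimized constants or run experiments.
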